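\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}{Open Problem}

\title{Factoring Bi-Lipschitz Maps on the Line via Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether every bi-Lipschitz map between subsets of the real line is a composition of boundedly many near-isometries between subsets of the line. The difficulty is that such a map may reorder points in a complicated way, while a near-isometry can only flip isolated clusters. We show that the answer is positive.
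\begin{itemize}
\item The number of factors of distortion $1+\eps$ needed for a map of distortion $D\ge2$ is, in the worst case, $\sqrt D\,\eps^{-1}\log^2(1/\eps)$, up to a factor polylogarithmic in $D$ and independent of $\eps$. For monotone maps, $O(\eps^{-1}\log D)$ factors suffice.
\item We characterize the permutations that such compositions induce. The least distortion with which a permutation can be realized is polynomially related to the size of its largest pattern of one explicit kind, which we call a hook. This extends to all distortions the description of near-isometries by the forbidden patterns $2413$ and $3142$.
\end{itemize}
\end{abstract}

\section{Introduction}
This paper is about \emph{near-isometric factorizations} of maps between subsets of the line. The distortion of an injective map $f$ is the product of the Lipschitz constants of $f$ and $f^{-1}$, and a near-isometry is a map whose distortion is close to $1$. In their work on outer bi-Lipschitz extensions, Mahabadi, Makarychev, Makarychev, and Razenshteyn~\cite{MMMR} described the near-isometries from a finite set $X\subset\R$ to $\R$. Such a map reorders $X$ by a nested family of \emph{flips}, each reversing a cluster that is far from all other points. The resulting permutations are the \emph{separable} ones, that is, those that avoid the patterns $2413$ and $3142$. This description is the basis of their optimal extension theorem for the line.

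\paragraph{Near-isometric factorization.}
Maps of larger distortion can induce any permutation, so they have no such description. It is still possible that they are all assembled from near-isometries.
\begin{quote}
Is every map of distortion $D$ from a subset of $\R$ to $\R$ a composition of near-isometries, with a number of factors that does not depend on the subset? How many factors are needed?
\end{quote}
For an increasing map we can adjust all gaps gradually, and $O(\eps^{-1}\log D)$ factors of distortion $1+\eps$ are enough. Now take the map that sends $0,1,2$ to $0,2,1$. We can shrink the distance between the last two points to about $\eps$, flip them, and pull them apart again. This takes $O(\eps^{-1}\log(1/\eps))$ factors. A general map, however, reorders points at unboundedly many scales, and the scales interact, so they cannot be treated one after another.

\begin{definition}[Factorization]
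An $\eps$-factorization of length $N$ of a map $f:X\to\R$, where $X\subset\R$, is a representation $f=f_N\circ\dots\circ f_1$ in which every $f_i$ is a bijection between subsets of $\R$ with distortion at most $1+\eps$. We write $N(D,\eps)$ for the least $N$ such that every $f$ with distortion at most $D$ has an $\eps$-factorization of length $N$.
\end{definition}

\subsection{Results}
\paragraph{The number of factors.}
Our main result is that $N(D,\eps)$ is finite, with the following bound.

\begin{theorem}\label{thm:upper}
For $D\ge2$ and $0<\eps\le1/2$,
\[
N(D,\eps)=O\Bigl(\sqrt D\,\log^2D\cdot\frac{\log^2(D/\eps)}{\eps}\Bigr).
\]
\end{theorem}

The two examples above suggest that the dependence on $D$ should be logarithmic, and that a single factor of $\log(1/\eps)$ should suffice. Neither is true.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that for $D\ge2$ and $0<\eps\le\eps_0$,
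\[
N(D,\eps)=\Omega\Bigl(\sqrt D\cdot\frac{\log^2(1/\eps)}{\eps}\Bigr).
\]
\end{theorem}

Thus $N(D,\eps)=\Theta(\eps^{-1}\log^2(1/\eps))$ for every fixed $D\ge2$, and $N(D,\eps)=D^{1/2+o(1)}$ for every fixed $\eps\le\eps_0$. The two bounds differ by a factor of $O(\log^4D)$, which we do not know how to remove.

\begin{openproblem}
Is $N(D,\eps)=O(\sqrt D\,\eps^{-1}\log^2(1/\eps))$?
\end{openproblem}

\paragraph{Application to permutations.}
We regard a permutation $\pi$ as a finite set with two linear orders. An injective map $f:X\to\R$ on a finite set $X\subset\R$ induces a permutation, whose orders are those of the points and of their images. Let $D(\pi)$ be the infimum of the distortions of maps that induce $\pi$. By Theorem~\ref{thm:upper}, a family of permutations is induced by compositions of boundedly many near-isometries exactly when $D(\pi)$ is bounded on it. We show that there is only one obstruction.

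\begin{definition}[Hook]
Points $b,c,s_1,\dots,s_k$ form a hook of order $k\ge1$ if this sequence is monotone in one of the two orders, while in the other order
\begin{itemize}
\item $c$ is the smallest or the largest of these points,
\item $b$ lies between $s_i$ and $s_{i+1}$ for every $i<k$, and $s_k$ lies between $b$ and $c$.
\end{itemize}
Let $h(\pi)$ be the largest order of a hook in $\pi$, or $0$ if there is none.
\end{definition}

The hooks of order $2$ are precisely $2413$ and $3142$.

\begin{theorem}\label{thm:hooks}
For every permutation $\pi$ on at least two points,
\[
D(\pi)\le(11h(\pi)+1)^2\qquad\text{and}\qquad h(\pi)\le1+\tfrac12D(\pi)\ln D(\pi).
\]
Both inequalities are tight up to constant factors.
\end{theorem}

\begin{corollary}\label{cor:hooks}
Fix $\eps>0$. The permutations in a family can be induced by compositions of boundedly many maps of distortion at most $1+\eps$ if and only if the orders of their hooks are bounded.
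\end{corollary}

\paragraph{Prior Work on Factorizations and Maps of the Line.}
Factoring bi-Lipschitz \emph{homeomorphisms} of $\R^n$ into near-isometries is a classical problem; see, for example,~\cite{FH,DRS}. Freedman and He~\cite{FH} showed that a planar logarithmic spiral needs a number of factors that grows like the square root of its distortion. For homeomorphisms of the line the problem is trivial. We know of no earlier result for arbitrary subsets of the line.

The closest combinatorial result is due to Bonnet, Bourneuf, Geniet, and Thomass\'e~\cite{BBGT}: permutations that avoid a fixed pattern are products of boundedly many separable permutations. We borrow from them the idea of treating the even and odd levels of a hierarchy separately. Their theorem does not control distances, and the metric problem has a different answer. For instance, $(2,4,\dots,2n,1,3,\dots,2n-1)$ avoids $321$, but it is a hook of order $2n-2$.

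Kenyon, Rabani, and Sinclair~\cite{KRS} proved that maps of distortion below $3+2\sqrt2$ induce separable permutations. Chandran et al.~\cite{CMOPSS} expressed $D(\pi)$ as an eigenvalue and extended the forbidden-pattern method up to distortion $13.602$. Minimum-distortion bijections on the line are also studied in~\cite{NR,BBTZ}. Hooks are relatives of the parallel alternations and wedge simple permutations of Brignall, Huczynska, and Vatter~\cite{BHV}.

\paragraph{Roadmap.}
We construct the factorization of Theorem~\ref{thm:upper} in Section~\ref{sec:upper} and prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:hooks} contains the proof of Theorem~\ref{thm:hooks}.

\subsection{Preliminaries}
Let $P$ be a finite set. A \emph{placement} is an injective map $z:P\to\R$, and $z\to z'$ denotes the map $z'\circ z^{-1}$. A \emph{$z$-interval} is a set of points that are consecutive in the order given by $z$. A \emph{$z$-edge} is a $z$-interval with two points, and the segment between their images is a \emph{gap}. The length $\len_z(I)$ of a set $I$ is the diameter of $z(I)$. The Lipschitz constant of $z\to z'$ is attained on a $z$-edge.

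Given placements $x$ and $y$, we say that an $x$-edge $g$ \emph{covers} a $y$-edge $e$ if $y(e)$ lies in the closed segment spanned by $y(g)$. The same definition applies with $x$ and $y$ exchanged. We always measure an edge in its own placement.

A set $I$ is \emph{$\kappa$-isolated} if the distance between $z(I)$ and $z(P\setminus I)$ is at least $\kappa\len_z(I)$. To \emph{flip} a $z$-interval $I$ is to reflect $z(I)$ in the midpoint of its convex hull. This permutes the gaps inside $I$ and leaves the other gaps in place. A family is \emph{laminar} if any two members are nested or disjoint. The flips of a laminar family $\F$ of intervals commute, and the members of $\F$ remain intervals of the same lengths. We write $z^\F$ for the result of flipping all of them. The maximal members of a laminar family that are properly contained in a set $R$ form the first \emph{generation} below $R$. The maximal members properly contained in these form the second generation, and so on.

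\begin{lemma}\label{lem:basic}
Let $0<\eps\le1/2$, and let $\F$ be a laminar family of $\kappa$-isolated $z$-intervals.
\begin{enumerate}
\item[(a)] An increasing map on a finite set with distortion at most $K\ge2$ has an $\eps$-factorization of length $O(\eps^{-1}\log K)$.
\item[(b)] After a member of $\F$ is flipped, all members are still $\kappa$-isolated.
\item[(c)] If $\kappa\ge8/\eps$, then $z\to z^\F$ has distortion at most $1+\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Up to scaling, the map multiplies each gap by a number in $[1,K]$. Multiply $n$ times by the $n$-th root of that number, where $(1+\eps)^n\ge K$.

(b) Flipping $J$ can affect the isolation of $I$ only if $I\subsetneq J$. In that case distances inside $J$ are preserved, and points outside $J$ stay at distance at least $\kappa\len_z(J)$ from $I$.

(c) Flips that contain both $p$ and $q$ preserve their distance $t$. The other flips move $p$ within the convex hull of the largest member that contains $p$ but not $q$, hence by at most $t/\kappa$. The same holds for $q$. So the distortion is at most $(1+\eps/4)/(1-\eps/4)\le1+\eps$.
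\end{proof}

\section{Near-isometric factorization}\label{sec:upper}
This section proves Theorem~\ref{thm:upper}. We may assume that $X$ is finite. Indeed, fix two points of an infinite $X$ and factor $f$ on each finite subset that contains them. Normalize the intermediate compositions so that they send these two points to $0$ and $1$. They are then uniformly bi-Lipschitz and pointwise bounded, and a limit along a subnet gives a factorization on $X$.

Let $L=\max(2,\sqrt D)$. After rescaling, $f$ is a map $x\to y$ between two placements of a set $P$, and both $x\to y$ and $y\to x$ are $L$-Lipschitz.

\medskip
\noindent\textit{Informal overview.}
We pass from the order of $x$ to the order of $y$ in $O(\log^2L)$ rounds, each of which flips a laminar family. The flipped sets are only $L^{-O(1)}$-isolated, so we must widen the gaps around them first. We cannot do this for all sets at once, because widening the gaps inside a set lengthens the set. We can do it for every $M$-th generation at once, provided that the total length of the sets drops enough over $M$ generations. The main step is to show that the total length is essentially halved every $O(L)$ generations. This is where $\sqrt D$ comes from.

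\subsection{Scheduling the flips}
\begin{lemma}\label{lem:schedule}
Let $K\ge2$, and let $\F$ be a laminar family of $(1/K)$-isolated $z$-intervals. Suppose that for every $I\in\F$, the $M$-th generation below $I$ has total length at most $\eps\len_z(I)/100$. Then $z\to z^\F$ has an $\eps$-factorization of length $O(M\eps^{-1}\log(K/\eps))$.
\end{lemma}
\begin{proof}
Split $\F$ into $M$ classes according to depth modulo $M$. We flip one class at a time. By Lemma~\ref{lem:basic}(b), the hypotheses continue to hold.

For every $I$ in the current class, we require the gaps just outside $I$ to have length at least $16\len_z(I)/\eps$. We lengthen each gap by the least amount that meets these requirements. This is an increasing map with distortion at most $16K/\eps$. Gaps inside a member $I$ of the class are lengthened only on account of members properly contained in $I$. So the length of $I$ grows by at most
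\[
\frac{32}{\eps}\sum_{k\ge1}\Bigl(\frac{\eps}{100}\Bigr)^k\len_z(I)\le\len_z(I).
\]
All members of the class are now $(8/\eps)$-isolated, and by Lemma~\ref{lem:basic}(c) we can flip them with a single factor. Then we return each gap, wherever it has moved, to its original length. By Lemma~\ref{lem:basic}(a), the two increasing maps take $O(\eps^{-1}\log(K/\eps))$ factors.
\end{proof}

\subsection{The hierarchy and its orientations}
Put $d(p,q)=\max(|x(p)-x(q)|,|y(p)-y(q)|)$, and let $\diam$ refer to $d$. Each of the two coordinate differences is at least $d(p,q)/L$. For $j\in\mathbb Z$, let $r_j=L^{-4j}$.

For even $j$, let $\Q_j$ be the partition of $P$ into $x$-intervals obtained by cutting all $x$-edges of length at least $r_j$. For odd $j$, define $\Q_j$ in the same way using $y$. Since $Lr_{j+1}\le r_j$, the partition $\Q_{j+1}$ refines $\Q_j$. The members of $\Q_j$ are the \emph{parts of level $j$}. They form a tree, in which a part may be its own only child. Different parts of level $j$ are at distance at least $r_j$. For $p\ne q$, let $j(p,q)$ be the largest level at which $p$ and $q$ share a part.

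The \emph{orientation} $o(p,q)\in\{\pm1\}$ is the sign of $(x(p)-x(q))(y(p)-y(q))$. For a set $S$ with at least two points, let $o(S)=o(a,b)$, where $a$ and $b$ are its first and last points in the order of $x$. Reflecting $y$ if necessary, we assume that $o(P)=1$.

\begin{lemma}\label{lem:orient}
Let $S\in\Q_j$ have at least two points.
\begin{enumerate}
\item[(a)] For every $p\in S$ there is $q\in S$ with $o(p,q)=o(S)$ and $d(p,q)\ge\diam(S)/L^3$.
\item[(b)] If $p,q\in S$ and $o(p,q)\ne o(S)$, then $d(p,q)\le r_{j-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) One of $y(b)-y(p)$ and $y(p)-y(a)$ has the sign of $y(b)-y(a)$ and at least half of its absolute value. Also $|y(b)-y(a)|\ge\diam(S)/L^2$.

(b) The set $S$ is connected by steps that change $x$ by less than $Lr_j$. Hence, when $S$ is listed in the order of $x$, neighbors differ by less than $Lr_j$ in $x$ and by less than $L^2r_j$ in $y$. Suppose that $x(q)-x(p)\ge L^3r_j$. Move $p$ to $a$ and then $q$ to $b$, one neighbor at a time. The difference $y(q)-y(p)$ always has absolute value at least $L^2r_j$, so its sign never changes, and $o(p,q)=o(S)$. A pair with the other orientation therefore has $d(p,q)\le L^4r_j$.
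\end{proof}

The next definition singles out the parts that the construction will move.

\begin{definition}[Active parts]
Let $S$ be a part with at least two children. A child $T$ of $S$ is active if $|T|\ge2$ and $o(T)\ne o(S)$. A grandchild $U$ of $S$ is active if there is $q\in S$ outside the parent of $U$ such that $o(p,q)\ne o(S)$ for $p\in U$. In both cases we call $S$ the owner.
\end{definition}

In the second case $o(p,q)$ does not depend on $p\in U$, because one of $U$ and its parent is an $x$-interval and the other is a $y$-interval. By Lemma~\ref{lem:orient}(b), an active part whose owner has level $j$ has diameter at most $Lr_{j-1}$.

\subsection{Active parts are sparse}
Let $\mu(S)$ be the total length of the $x$-edges and $y$-edges contained in $S$. For every part $S$,
\begin{equation}\label{eq:mu}
\diam(S)/L\le\mu(S)\le2\diam(S).
\end{equation}

\begin{lemma}\label{lem:packing}
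There is an integer $W=O(L)$ such that for every part $R$,
\[
\sum_{U\subsetneq R,\ U\text{ active}}\mu(U)\le W\mu(R).
\]
\end{lemma}
\begin{proof}
Let $R$ have level $i$. Active parts of levels $i+1$ and $i+2$ contribute at most $2\mu(R)$. All the others have owners of level $j>i$. Fix such a $j$, and let $G_j$ be the total length of the edges contained in $R$ whose lengths lie in $[r_{j+4},r_{j-1})$. Since $\sum_jG_j\le5\mu(R)$, it suffices to show that the owners $S\subset R$ of level $j$ contribute $O(LG_j)$ together.

An owner $S$ is an interval in the placement that defines $\Q_j$. Call an edge of that placement a \emph{link} if it joins two different children of $S$. Links have lengths in $[r_{j+2},r_j)$, so they are counted in $G_j$. Every child of $S$ meets a link. By \eqref{eq:mu}, the active children of diameter less than $r_{j+2}$ therefore contribute at most $4G_j$.

Every point $p$ of any remaining active part owned by $S$ has the following property:
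\begin{equation}\label{eq:bent}
\text{there are $q,q'\in S$ with $o(p,q)\ne o(p,q')$ and $d(p,q),\,d(p,q')\ge r_{j+3}$.}
\end{equation}
Indeed, Lemma~\ref{lem:orient}(a) for $S$ gives $q'$, since $\diam(S)\ge r_{j+1}$. For an active child, the same lemma applied to the child gives $q$. For an active grandchild, the definition gives $q$.

An edge lies in at most one child and one grandchild. So it remains to bound the total length of the edges $e\subset S$ with an endpoint $p$ that satisfies \eqref{eq:bent}. By symmetry, we treat only $y$-edges. Let $S^*\subset R$ be whichever of $S$ and its parent has even level. It is an $x$-interval, and its $x$-edges are shorter than $r_{j-1}$.

\medskip
\noindent\textbf{Case 1: $e$ is covered by an $x$-edge of $S^*$ of length at least $r_{j+4}$.}
An edge of length $t$ covers edges of total length at most $Lt$. So these edges $e$, over all owners, have total length at most $LG_j$.

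\medskip
\noindent\textbf{Case 2: all $x$-edges of $S^*$ that cover $e$ are shorter than $r_{j+4}$.}
At least one of them covers $e$, since $e\subset S^*$. Thus $e$ is shorter than $Lr_{j+4}$. Put $\delta=L^2r_{j+4}$. The endpoints of every covering edge differ from $p$ by less than $Lr_{j+4}$ in $y$, and so by less than $\delta$ in $x$. Consequently, each of the two $x$-intervals
\[
\{u\in S^*:x(u)\le x(p)-\delta\},\qquad\{u\in S^*:x(u)\ge x(p)+\delta\}
\]
lies entirely above or entirely below the midpoint of $y(e)$. The points $q$ and $q'$ from \eqref{eq:bent} belong to these intervals, as $r_{j+3}/L\ge\delta$. Since their orientations differ, they belong to different intervals, and both intervals lie on the same side, say below. The highest point of $S$ is then in neither interval, so it differs from $p$ by less than $L\delta$ in $y$.

We conclude that $y(e)$ lies within $2L\delta\le r_{j+3}$ of the top or the bottom of $y(S)$. Such edges have total length at most $2r_{j+3}$ for each owner, which is less than the length of one of its links. Over all owners they contribute at most $G_j$.
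\end{proof}

As in the John--Nirenberg lemma, a packing bound of this kind implies exponential decay.

\begin{corollary}\label{cor:decay}
For any family of active parts and any part $R$, the sum of $\mu$ over generation $2Wk$ below $R$ is at most $2^{-k}\mu(R)$.
\end{corollary}
\begin{proof}
The sums over successive generations do not increase, and they add up to at most $W\mu(R)$. So the sum over generation $2W$ is at most $\mu(R)/2$. Now repeat inside each member of that generation.
\end{proof}

\subsection{Construction of the factorization}
We use a parallel form of the divide-and-conquer method for sorting by reversals~\cite{PS,Bender}.

\begin{lemma}\label{lem:sort}
Suppose that a permutation of $1,\dots,n$ moves no element by more than $m\ge2$ positions. Then it can be sorted in $O(\log^2m)$ rounds. Each round exchanges disjoint pairs of adjacent blocks $A,B$ with $|A|+|B|\le2m$, and only elements that belong to inversions of the original permutation are ever moved.
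\end{lemma}
\begin{proof}
Consider a segment of at most $2m$ positions, and call the lower half of its values small. To put the small values before the large ones, do so recursively in both halves of the segment. Then exchange the large values of the left half with the small values of the right half, if both blocks are nonempty. This takes $O(\log m)$ rounds. Recursing on the small and on the large values sorts the segment in $O(\log^2m)$ rounds. Every exchange only removes inversions, which gives the last claim.

First sort all segments $(2mi,2mi+2m]$. The values before such a segment are at most $2mi+m$, and the values after it exceed $2mi+m$. So afterwards the first $2mi+m$ positions hold the smallest $2mi+m$ values. Sorting the segments $(2mi-m,2mi+m]$ finishes the job.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We define two intermediate orders $Z_x$ and $Z_y$ in which all parts are intervals. To do so, we order the children of each part $S$ that has at least two.
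\begin{itemize}
\item If $S$ has odd level, its children are $x$-intervals. Order them by $x$ in $Z_x$ and by $o(S)x$ in $Z_y$.
\item If $S$ has even level, its children are $y$-intervals. Order them by $o(S)y$ in $Z_x$ and by $y$ in $Z_y$.
\end{itemize}
Starting from the placement $x$, we perform flips in three phases.

\medskip
\noindent\textbf{Phase 1: from the order of $x$ to $Z_x$.}
Parts of even level are intervals in both orders. So the orders differ by a permutation of the grandchildren of each part $S$ of even level $j$. Two grandchildren are inverted exactly when they lie in different children and the pairs between them have orientation $-o(S)$. In that case both are active, and they are within distance $r_{j-1}$ by Lemma~\ref{lem:orient}(b). Consecutive grandchildren are at least $r_{j+2}$ apart in $x$. Hence Lemma~\ref{lem:sort} applies with $m=\lceil L^{12}\rceil$.

We run its rounds backwards, in all parts of even level at once. To exchange blocks $A$ and $B$, we flip $A\cup B$, $A$, and $B$. Each round then flips a laminar family. (We discard singletons and cancel repeated sets in pairs.)

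\medskip
\noindent\textbf{Phase 2: from $Z_x$ to $Z_y$.}
We must reverse the order of the children of $S$ exactly when $o(S)=-1$. Since $o(P)=1$, this is achieved in one round by flipping all active children.

\medskip
\noindent\textbf{Phase 3: from $Z_y$ to the order of $y$.}
This is symmetric to Phase 1. We use parts of odd level and run the rounds forwards.

\medskip
\noindent\textbf{Lengths of gaps and parts.}
We claim that at all times
\begin{equation}\label{eq:gaps}
\text{the gap between neighbors $p,q$ has length between $r_{j(p,q)+3}$ and $r_{j(p,q)-2}$.}
\end{equation}
In Phase 1, the flipped sets form a laminar family together with the parts of even level. So each gap retains the largest even level $j$ at which its endpoints share a part, and its length lies in $[r_{j+2},r_j)$. In Phase 2, each gap retains $j(p,q)$. In Phase 3 it retains the largest shared odd level, so $j(p,q)$ changes by at most one. This proves \eqref{eq:gaps}. The placement $y$ also satisfies \eqref{eq:gaps}. Therefore, after Phase 3, an increasing map of distortion $L^{O(1)}$ takes us to $y$.

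Suppose that all parts of one parity are intervals in the current placement. The number of gaps between the grandchildren of such a part is the same as in $x$ (for even parity) or $y$ (for odd parity). Summing \eqref{eq:gaps} and using \eqref{eq:mu}, we see that the current length of every part $U$ of that parity is within a factor $L^{O(1)}$ of $\mu(U)$.

\medskip
\noindent\textbf{The cost of a round.}
Let $\F$ be the family flipped in one round. Each $I\in\F$ is a union of at most $2m$ active parts with a common owner. We call them the \emph{pieces} of $I$. If the owner has level $j$, then $I$ has length at most $L^{O(1)}r_j$. By \eqref{eq:gaps}, the gaps just outside $I$ have length at least $r_{j+4}$. So $I$ is $L^{-O(1)}$-isolated.

A chain in $\F$ contains at most two sets with the same owner. If $I'\subsetneq I$ have different owners, then the owner of $I'$ lies in a piece of $I$, and the pieces of $I'$ are proper subsets of that piece. Put $M=4Wk+2$. It follows that each member of generation $M$ below $I$ lies in a piece that belongs, in the family of all pieces of this round, to generation $2Wk$ below a piece of $I$. By Corollary~\ref{cor:decay} and the comparison between lengths and $\mu$, generation $M$ below $I$ has total length at most $L^{O(1)}2^{-k}\len(I)$.

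Thus Lemma~\ref{lem:schedule} applies with $K=L^{O(1)}$ and $M=O(L\log(L/\eps))$. Each of the $O(\log^2L)$ rounds takes $O(L\eps^{-1}\log^2(L/\eps))$ factors, and the final increasing map takes $O(\eps^{-1}\log L)$.
\end{proof}

\section{Lower bound}\label{sec:lower}
We prove Theorem~\ref{thm:lower} using a Cantor set of dimension $1-\Theta(1/\sqrt D)$ and a map that changes orientation at every level. Such a map requires many flips. On the other hand, a set of dimension close to $1$ has room for only a few isolated clusters at any one time.

The first lemma is the structure theorem of~\cite[Appendix A]{MMMR}, with an explicit constant.

\begin{lemma}\label{lem:near}
If $z\to z'$ has distortion at most $1+\eps\le2$, then the order of $z'$ or of $-z'$ is obtained from that of $z$ by flipping a laminar family of $(1/\eps)$-isolated $z$-intervals, all different from $P$.
\end{lemma}
\begin{proof}
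The induced permutation is separable~\cite{KRS,MMMR}. So there is a tree of sets, with root $P$ and the singletons as leaves, all of which are intervals in both orders, such that $z'$ preserves or reverses the order of the children of each inner node~\cite{BBL}. After merging nodes, each inner node has at least two children and the two types alternate. Flip all inner nodes except the root.

Let $I$ be a flipped node and $q\notin I$. To bound the distance from $q$ to $I$, we may replace $I$ by its largest ancestor that omits $q$. Let $u,v$ be the extreme points of $I$ in $z$, with $u$ closer to $q$. In $z'$, the point $v$ lies between $q$ and $u$. Hence $|z(v)-z(q)|\le(1+\eps)|z(u)-z(q)|$, that is, $\len_z(I)\le\eps|z(u)-z(q)|$.
\end{proof}

The second lemma is a discrete form of the fact that porosity at many scales lowers dimension~\cite{KR}.

\begin{lemma}\label{lem:room}
Let $z$ place $n$ points, and let $\Delta$ be the ratio of the largest distance to the smallest. For $R>1$, let $\mathcal G$ be the family of all $2R$-isolated sets $I\subsetneq P$ with $|I|\ge2$. Then $\mathcal G$ is a laminar family of intervals, and
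\[
\sum_{I\in\mathcal G}|I|\le\frac{n\ln(2\Delta/n)}{\ln R}.
\]
\end{lemma}
\begin{proof}
Let $s(I)$ be the distance from $I$ to its complement. Members of $\mathcal G$ are intervals because $s(I)>\len(I)$. If two members overlapped without being nested, we would have $s(I)\le\len(J)<s(J)\le\len(I)$, a contradiction.

Add $P$ and the singletons to $\mathcal G$ to get a tree. Each child of a node $I$ borders a gap inside $I$, and each gap borders at most two children. So the sum of $s$ over the children of $I$ is at most $2\len(I)$, which is at most $s(I)/R$ for $I\in\mathcal G$. By induction,
\[
\sum_{p\in P}s(\{p\})R^{k(p)}\le2\len(P),
\]
where $k(p)$ is the number of members of $\mathcal G$ that contain $p$. The average of $R^{k(p)}$ is thus at most $2\Delta/n$. Apply Jensen's inequality.
\end{proof}

To measure progress we use a potential in the spirit of the lower bounds for rearrangements in~\cite{Bressan,Bender}. Let $\rho_z(p,q)$ be the absolute difference between the ranks of $p$ and $q$ in the order of $z$, and put
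\[
\Psi(z,z')=\sum_{\{p,q\}}\Bigl|\frac1{\rho_z(p,q)}-\frac1{\rho_{z'}(p,q)}\Bigr|.
\]
This quantity satisfies the triangle inequality, and $\Psi(z,-z)=0$.

\begin{lemma}\label{lem:psi}
If $z'$ is obtained from $z$ by flipping an interval of $\ell$ points, then $\Psi(z,z')\le4\ell$.
\end{lemma}
\begin{proof}
Only pairs with exactly one flipped point matter. Write $H_i=1+\dots+1/i$ and $H_0=0$. The points on one side of the interval contribute at most
\[
\sum_{i=0}^{\ell-1}\sum_{a\ge1}\Bigl|\frac1{a+i}-\frac1{a+\ell-1-i}\Bigr|
=\sum_{i=0}^{\ell-1}|H_i-H_{\ell-1-i}|
\le2\sum_{i=0}^{\ell-1}(H_{\ell-1}-H_i)=2(\ell-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma=1/\sqrt D$, $\lambda=(1-\gamma)/2$, $P=\{0,1\}^m$, and $n=2^m$. Put
\[
x(w)=(1-\lambda)\sum_{i=1}^mw_i\lambda^{i-1},\qquad y(w)=x(w^*),
\]
where $w^*$ is $w$ with all even-numbered digits complemented. Two words that first differ in digit $i$ are at a distance in $[\gamma\lambda^{i-1},\lambda^{i-1}]$ in both placements. So $x\to y$ has distortion at most $D$.

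Fix a prefix $v$ of length $i\le m-2$, and let $s=2^{m-i-2}$. Consider the $s^2$ pairs of words that begin with $v01$ and $v10$, respectively. The average of $\rho_x$ over these pairs is $s$, so the sum of $1/\rho_x$ is at least $s$. In $y$, these two blocks are the outer two of the four blocks with prefix $v$, so the sum of $1/\rho_y$ is at most $s/2$. Different prefixes give disjoint sets of pairs. Summing over them,
\begin{equation}\label{eq:psi}
\Psi(x,y)\ge n(m-1)/8.
\end{equation}

Let $N=N(D,\eps)$, and let $x=z_0,z_1,\dots,z_N=y$ be the placements of an $\eps$-factorization. Put
\[
\tau=\Bigl\lfloor\frac{\ln(1/\eps)}{2\eps}\Bigr\rfloor,\qquad R=\frac1{2\sqrt\eps},
\]
and divide the factors into $\lceil N/\tau\rceil$ windows of at most $\tau$ consecutive factors. Consider a window from $z_t$ to $z_{t'}$. Since $(1+\eps)^\tau\le\eps^{-1/2}$, every set that Lemma~\ref{lem:near} flips during this window is already $2R$-isolated in $z_t$. It therefore belongs to the laminar family $\mathcal G$ of Lemma~\ref{lem:room} for $z_t$. Flips in $\mathcal G$ are commuting involutions. So, up to reversal, the order of $z_{t'}$ is obtained from that of $z_t$ by flipping each member of $\mathcal G$ \emph{at most once}.

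For $z_t$ we have $\Delta\le(1+\eps)^N/(\gamma\lambda^m)$. Also $-\ln(2\lambda)=-\ln(1-\gamma)\le2\gamma$, because $\gamma\le1/\sqrt2$. Lemmas~\ref{lem:room} and~\ref{lem:psi} give
\[
\Psi(z_t,z_{t'})\le\frac{4n\,(2\gamma m+\eps N+\ln(2/\gamma))}{\ln R}.
\]
Sum over the windows, compare with \eqref{eq:psi}, and let $m\to\infty$. Since $N$ does not depend on $m$, we get $\lceil N/\tau\rceil\ge(\ln R)/(64\gamma)$. For $\eps$ below an absolute constant the right side is at least $2$. Hence $N\ge\tau\sqrt D\,(\ln R)/128$, as required.
\end{proof}

\section{Application -- permutations of bounded distortion}\label{sec:hooks}
We now prove Theorem~\ref{thm:hooks}. Together with Theorem~\ref{thm:upper}, it gives Corollary~\ref{cor:hooks}. We call the two orders of $\pi$ the $x$-order (left to right) and the $y$-order (bottom to top). Intervals, edges, and covering depend only on these orders. The \emph{$x$-hull} of a set is the smallest $x$-interval containing it, and the $y$-hull is defined similarly. Write $h=h(\pi)$.

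\subsection{Upper bound on the distortion}
\begin{lemma}\label{lem:hook}
Let $J$ be a $y$-interval, and let $J'$ be the $y$-hull of the $x$-hull of $J$. At most $4h$ of the $x$-edges have a $y$-hull that contains $J$ but not $J'$. The same holds with $x$ and $y$ exchanged.
\end{lemma}
\begin{proof}
The hull of such an edge misses the top or the bottom point of $J'$. Consider the edges that miss the top point $c$, and assume that there is at least one. Then $c\notin J$. As $c$ lies in the $x$-hull of $J$, there are points of $J$ both to its left and to its right.

Suppose that $k\ge1$ of these edges lie to the right of $c$, and pick $b\in J$ to the left of $c$. Each of the $k$ edges has one endpoint above $b$ and one below $b$, and both are below $c$. Reading the endpoints from left to right, we find $k+1$ points that alternate above and below $b$. Delete the first or the last one, so that the sequence ends above $b$. With $b$ and $c$, these points form a hook of order $k$. So $k\le h$. The same argument applies to the left of $c$, and to the bottom point of $J'$.
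\end{proof}

Let $A$ be the $0$--$1$ matrix indexed by all $x$-edges and $y$-edges in which $A_{ge}=1$ when $g$ covers $e$. As in~\cite{CMOPSS}, it suffices to bound the spectral radius of $A$. Indeed, if $L$ exceeds it, the positive vector $u=\sum_{i\ge0}L^{-i}A^i\mathbf 1$ satisfies $Au\le Lu$. Giving each edge $e$ the length $u_e$ makes both $x\to y$ and $y\to x$ $L$-Lipschitz. So $D(\pi)\le L^2$.

For a $y$-edge $e$, let $C_0(e)=e$, let $C_1(e)$ be its $x$-hull, let $C_2(e)$ be the $y$-hull of $C_1(e)$, and so on. For an $x$-edge, start with the $y$-hull. These sets increase to the smallest set $B(e)\supset e$ that is an interval in both orders. Let $t(e)$ be the least $t\ge1$ with $C_t(e)=B(e)$. If $g$ covers $e$, then $B(e)\subset B(g)$. Thus $A$ is block triangular, and we may restrict it to the edges with a given set $B(e)=B$.

Fix such an edge $e$, and let $g$ cover $e$, with $B(g)=B$. At most one such $g$ has $C_1(g)=B$, and it has $t(g)=1$. For any other $g$ there is a largest $i\ge0$ with $C_{2i}(e)\subset C_1(g)$. Then $2i<t(e)$, and taking $t(e)-2i$ more hulls on both sides gives $t(g)\le t(e)-2i+1$. By Lemma~\ref{lem:hook}, each value of $i$ occurs for at most $4h$ edges $g$. Therefore
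\[
\sum_{g}2^{t(g)}A_{ge}\le2+4h\sum_{i\ge0}2^{t(e)-2i+1}\le(11h+1)\,2^{t(e)}.
\]
Since the vector $(2^{t(e)})$ is positive, the spectral radius is at most $11h+1$. This proves the first inequality of Theorem~\ref{thm:hooks}.

To see that it is tight, arrange $2k+2$ points in a cross. Put $k+1$ of them in a narrow vertical strip, alternately far above and far below the center as we go from left to right. Put the others in a narrow horizontal strip, alternately far left and far right as we go up. Each of the $k$ $x$-edges in the first strip covers each of the $k$ $y$-edges in the second, and conversely. If these two groups of edges have total lengths $a$ and $a'$ in some realization, its two Lipschitz constants are at least $ka'/a$ and $ka/a'$. So $D(\pi)\ge k^2$, while $h\le2k$.

\subsection{Lower bound on the distortion}
Suppose that $x\to y$ has distortion $D$ and contains a hook of order $k\ge2$. By symmetry, we may assume that $b,c,s_1,\dots,s_k$ increase in $x$. Rescale so that
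\[
|y(p)-y(q)|\le|x(p)-x(q)|\le D\,|y(p)-y(q)|\qquad\text{for all }p,q.
\]
Put $u_i=x(s_i)-x(b)$ and $v_i=|y(s_i)-y(b)|\ge u_i/D$. Since $y(b)$ separates $y(s_i)$ from $y(s_{i+1})$,
\[
u_{i+1}-u_i\ge v_i+v_{i+1}\ge(u_i+u_{i+1})/D.
\]
Hence $u_{i+1}/u_i\ge(D+1)/(D-1)\ge e^{2/D}$. On the other hand,
\[
u_k\le Dv_k\le D\,|y(c)-y(b)|\le D\,(x(c)-x(b))\le Du_1.
\]
So $2(k-1)/D\le\ln D$, which gives the second inequality of Theorem~\ref{thm:hooks}.

For tightness, choose $\theta>1$ with $\theta^{k-1}=\sqrt k$, and take the points with coordinates
\[
b=(0,0),\qquad c=(\tfrac12,\,2\sqrt k),\qquad s_i=(\theta^{i-1},\,(-1)^{k-i}\theta^{i-1}).
\]
They form a hook of order $k$. The slope of the line through any two of them has absolute value between $1$ and $\max\bigl(6\sqrt k,\frac{\theta+1}{\theta-1}\bigr)$. So this hook is realized with distortion $O(k/\log k)$.

\end{document}
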